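# Throughput and Dispersion in Long Series of Single-Server Queues with Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for queueing networks pass a rate and an index of dispersion from each station to the next. We determine how these quantities behave along $n$ identical single-server stations with abandonment, fed by a stationary ergodic stream at any load. Service times have mean one, variance $c_s^2>0$, and a finite moment of some order above two. Patience has finite mean and, with positive probability, is no longer than the difference of two service times. We prove that the throughput is asymptotic to $1/(c_s\sqrt{\pi n})$ and that the rescaled departure process converges to the Pfaffian point process of coalescing Brownian motions. Neither limit depends on the arrival process or the patience distribution. For unbounded patience with a finite moment of some order above two, the rescaled index of dispersion converges to an explicit function that decreases from $1$ to $3-2\sqrt2$.

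We then stretch patience by a factor $1/\alpha\to\infty$, assuming light-tailed service and a smooth patience distribution with positive density at the origin. A self-consistent Robust Queueing equation, built on the last-passage shape function, gives the throughput with vanishing relative error when $n\ll\alpha^{-2}$. When $n\gg\alpha^{-2}$, the universal law holds, and the equation underestimates the throughput by an unbounded factor.

**Keywords:** robust queueing, customer abandonment, queues in series, indices of dispersion, coalescing Brownian motions

## 1. Introduction

Customers often pass through several stages of service and may give up while waiting at any of them. Each stage lowers the rate of the stream that it passes on. Because losses occur mainly during congestion, each stage also smooths that stream. An approximation for the network must track both effects.

You [18] develops a Robust Queueing (RQ) approximation for one $GI/GI/1{+}GI$ station. It finds the rate of served customers by self-consistency and describes the smoothing by a variance-reduction factor in the index of dispersion. That paper treats a two-station tandem heuristically and leaves open a theory for non-renewal input and for networks with abandonment.

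We study the network in which the two effects are iterated: a long line of stations, each with abandonment. We ask when a self-consistent calculation of the rate is correct, and where repeated variance reduction leads. Even for Poisson input, the internal flows are in general not renewal. The system is also not monotone, because delaying one customer can remove it and so speed up others.

### 1.1 Literature Review

**Abandonment and robust queueing.** Whitt and You [16, 17] develop RQ and its network version from the index of dispersion for counts (IDC). Huang and Gurvich [8] give error bounds for a single $M/GI/1{+}GI$ station. Reed and Ward [13] obtain a diffusion approximation for a fixed network with reneging. Curtis, Grosof and Iravani [5] analyze two Markovian stations in heavy traffic, with abandonment at the first.

**Many queues in series.** Without abandonment, a long stable line of exponential stations turns a stationary ergodic stream into a Poisson process [11]. Glynn and Whitt [7] study long lines through last-passage percolation. Baccelli, Borovkov and Mairesse [2] express the mean delay per station through the shape function, whose boundary behavior is due to Martin [9]. The closest work on losses is that of Momčilović and Squillante [10], who treat lines with no waiting room and draw on coalescing random walks. They find the maximal throughput for exponential service. For general service, they analyze a critical regime in which the load is scaled with the length of the line.

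**Coalescing systems.** The density and scaling limit of instantly coalescing walks are due to Bramson and Griffeath [4] and Arratia [1]. Tribe and Zaboronski [15] prove that the limit is Pfaffian, and the variance of its counts is known [6]. We borrow the idea of first bounding the density and then restarting at a small macroscopic time [4, 12]. For diffusing particles with a slow reaction, Zhong and ben-Avraham [19] use approximations and simulation to predict a crossover from mean-field to diffusion-limited decay.

### 1.2 Contributions and Organization

- **A universal law for long lines.** Under the moment and loss conditions of Assumption 1, Theorem 1 gives the exact throughput asymptotics and the limiting departure process. With unbounded patience and one further moment condition, it also gives the limiting IDC. This is a counterpart, for abandonment and general service times, of the Poisson limit in [11].
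- **The range of validity of self-consistency.** For light-tailed service and long, smooth patience with positive density at zero (Assumption 2), Theorem 2 shows that an RQ equation is asymptotically exact when $\alpha^2n\to0$ and fails when $\alpha^2n\to\infty$. Both statements allow non-renewal input and overload.

Section 2 describes the model and the known results that we use. Sections 3 and 4 state the theorems, and Section 5 concludes. The appendix contains the proofs.

## 2. Preliminaries

### 2.1 The Dynamics of the Line

Customers $i\in\mathbb Z$ arrive at increasing epochs $T_i$ and visit first-come-first-served stations $1,2,\dots$ in order. At station $j$, customer $i$ has service time $V_i^j$ and a fresh patience time $D_i^j$. It leaves the line unless its patience exceeds its offered wait. Let $V,V'$ and $D,D'$ be independent generic copies of these times. Write $F$ for the patience CDF and $\bar F=1-F$.

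**Assumption 1.**

1. The arrival process $A_0$ is simple, stationary and ergodic, with rate $\lambda\in(0,\infty)$.
2. The service times are positive and i.i.d., with $\mathbb EV=1$, $c_s^2\triangleq\operatorname{Var}V>0$, and $\mathbb EV^q<\infty$ for some $q>2$.
3. The patience times are positive and i.i.d., with $\mathbb ED<\infty$ and $\delta\triangleq\mathbb P(D\le V'-V)>0$.
4. Arrivals, service times and patience times are independent.

The condition $\delta>0$ lets two customers alone produce a loss beyond the first station. It is automatic if $V$ is unbounded, or if $F>0$ on $(0,\infty)$ as in [18].

Let $a_i^j$ indicate that customer $i$ completes station $j$. Let $X_i^j$ be the last departure epoch from station $j$ among customers up to $i$. With $a_i^0=1$ and $X_i^0=T_i$,

$$
W_i^j=(X_{i-1}^j-X_i^{j-1})^+,\quad a_i^j=a_i^{j-1}\mathbf 1\{D_i^j>W_i^j\},\quad
X_i^j=\begin{cases}X_i^{j-1}+W_i^j+V_i^j,&a_i^j=1,\\ X_{i-1}^j,&a_i^j=0.\end{cases}\tag{1}
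$$

A *stationary version* is a finite solution of (1) with two properties under the arrival Palm law $\mathbb P^0$.

- The vectors $\big(T_{i+1}-T_i,(V_i^j,D_i^j,a_i^j,X_i^j-T_i)_j\big)$ are stationary in $i$.
- For every $(i,j)$, the service and patience times in the quadrant $\{i'\ge i,\ j'\ge j\}$ are independent of the arrival epochs together with all variables outside that quadrant.

Palm inversion gives the time-stationary law $\mathbb P$ and preserves the second property. Our results hold for every stationary version.

**Remark 1 (Existence).** A stationary version exists whenever $F$ is continuous. Start empty, shift to a uniformly chosen customer among the first $N$, and let $N\to\infty$ along a subsequence. Tightness follows from the finite stationary bound

$$0\le X_i^j-T_i\le\sup_{k\le i}\Big\{\sum_{l\le j}(D_k^l+V_k^l)-(T_i-T_k)\Big\}.$$

The independence property passes to the limit. Hence $D_i^j\ne W_i^j$ almost surely in the limit, and (1) passes to the limit as well.

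Let $A_n$ be the departure process of station $n$. Its rate, the *throughput*, and its IDC are

$$\lambda_n=\lambda\,\mathbb P^0(a_0^n=1),\qquad I_n(t)\triangleq\frac{\operatorname{Var}A_n(0,t]}{\lambda_nt}.$$

Let $\mathcal G_j$ be generated by the arrival epochs and all variables of stations $1,\dots,j$.

Since $X_i^j-T_i$ is stationary, customers with $a_i^j=1$ occur infinitely often in both directions. Call $\iota(i,j)\triangleq\max\{k\le i:a_k^j=1\}$ the *leader* of $i$, and call $(X_i^j)_{j\ge0}$ the *lineage* of $i$. Lineages are ordered, and two of them coincide once they share a leader. By (1),

$$X_i^j-X_i^{j-1}=W_k^j+a_k^jV_k^j,\qquad k=\iota(i,j-1).\tag{2}$$

Set $S_i^j\triangleq\sum_{l\le j}(V_i^l-1)$. If customer $i$ never abandoned, its total wait at the first $n$ stations would be

$$L_i^n\triangleq\max_{1\le j\le n}\big(X_{i-1}^j-T_i-(j-1)-S_i^{j-1}\big)^+,\qquad L_i^0\triangleq0.\tag{3}$$

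Thus $L_i^j-L_i^{j-1}=W_i^j$ when $a_i^{j-1}=1$, and $X_i^j=T_i+j+S_i^j+L_i^j$ when $a_i^j=1$. Given the arrival epochs, the earlier customers and its own service times, customer $i$ completes station $n$ with probability

$$\prod_{j\le n}\bar F(L_i^j-L_i^{j-1}).\tag{4}$$

### 2.2 Review of Coalescing Brownian Motions

Start coalescing standard Brownian motions from all rational points. Let $\xi_*$ be the simple point process of their positions at time one, and put $\phi(x)\triangleq\operatorname{erfc}(x/2)$. By [15, Theorem 2], $\xi_*$ is a stationary Pfaffian process. Its rate is $\pi^{-1/2}$, and its two-point density at distance $x>0$ is

$$\pi^{-1}+\phi(x)\phi''(x)-\phi'(x)^2.\tag{5}$$

### 2.3 Review of Last-Passage Times

Let $G(N,m)$ be the largest weight of an up-right path between opposite corners of an $N\times m$ array of independent service times. It is the time that $N$ customers, all present initially, need to clear $m$ stations without abandonment. Define

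$$g(x)\triangleq\lim_{m\to\infty}m^{-1}\mathbb EG(\lceil xm\rceil,m)-1-x\quad(x>0),\qquad g(0)\triangleq0.$$

We use three known facts.

- **(G1)** The function $g$ is continuous and concave, $g(x)=xg(1/x)$, and $g(x)\sim2c_s\sqrt x$ as $x\downarrow0$ [9, Proposition 2.1 and Theorems 2.3–2.4]. By superadditivity, $\mathbb EG(N,m)\le N+m+mg(N/m)$.
- **(G2)** For nonnegative i.i.d. weights with a finite moment of some order above two, the mean last-passage time is at most $C(N+m)$ [9, Lemma 3.5].
- **(G3)** For fixed $N$, $(G(N,m)-m)/(c_s\sqrt m)$ converges in law as $m\to\infty$ [7]. The limit is the largest eigenvalue of an $N\times N$ GUE matrix [3], whose mean is $(2+o(1))\sqrt N$.

Doob's inequality gives $\|G(N,m)-m\|_2\le C_N\sqrt m$, so the means also converge in (G3).

## 3. The Universal Law for Long Lines

Regard the station number as time and the departure epoch as position. A customer then moves as a random walk, except that it is held back, and may be removed, when it catches the customer ahead. We show that the total holding is negligible on the scale $\sqrt n$, and that only one of two customers who meet survives for long.

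**Theorem 1 (Throughput, departure process and IDC).** *Under Assumption 1, the following hold as $n\to\infty$.*

1. ***(Throughput)***
$$\lambda_n\sim\frac1{c_s\sqrt{\pi n}}.$$
2. ***(Departure process)*** *$A_n(c_s\sqrt n\,\cdot)\Rightarrow\xi_*$ in the vague topology.*
3. ***(Dispersion)*** *If also $D$ is unbounded and $\mathbb ED^q<\infty$, then $I_n(c_s\sqrt n\,t)\to I_*(t)$ for every $t>0$, where*
$$I_*(t)=3-2\sqrt2\operatorname{erf}\Big(\frac t{\sqrt2}\Big)+\frac{\sqrt\pi}t\Big[\operatorname{erfc}^2\Big(\frac t2\Big)-1+\frac4\pi\big(1-e^{-t^2/2}\big)\Big].$$
*The function $I_*$ decreases strictly from $1$ to $3-2\sqrt2\approx0.172$.*

Repeated variance reduction therefore ends in a stream that is neither Poisson nor deterministic. The constant $3-2\sqrt2$ is an iterated limit, with $n\to\infty$ taken first.

Let $Z_j$ be the stationary virtual waiting time at station $j$. Let $p_j=1-\lambda_j/\lambda_{j-1}$ be the probability that an arrival there abandons.

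**Corollary 1 (Virtual waiting time and the Palm correction).** *Under Assumption 1,*

$$\mathbb EZ_n\sim\frac{1+c_s^2}{2c_s\sqrt{\pi n}},\qquad \sum_{j=n+1}^{2n}p_j\to\frac{\log2}2,\qquad \liminf_{n\to\infty}\frac1{\sqrt n}\sum_{j=n+1}^{2n}\mathbb EF(Z_j)>0.$$

The drift approximation of [18] replaces $p_j$ by the time average $\mathbb EF(Z_j)$, and that paper justifies this step for renewal input in heavy traffic. Far down a line, the same step overstates abandonment by a factor of order at least $\sqrt n$ on average.

## 4. Robust Queueing for Patient Customers

We now use the long-patience scaling of [18], in the case of a positive patience density at the origin.

**Assumption 2.** The arrival and service laws are fixed, and $\mathbb Ee^{tV}<\infty$ for some $t>0$. The patience CDF is $F_\alpha(x)=F(\alpha x)$. The base CDF $F$ is continuous, has finite mean, and satisfies $F(x)=\beta x+O(x^2)$ as $x\downarrow0$, with $\beta>0$.

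### 4.1 The Self-Consistent Equation

For a trial rate $r\in(0,1)$, define

$$\Psi(r)\triangleq\sup_{u\ge0}\{-(1-r)u+g(ru)\}.\tag{6}$$

This is the mean wait per station in a long line without abandonment [2]. It is also the RQ supremum of [16], with $g$ in place of a calibrated multiple of the standard deviation. By (G1), $\Psi$ is positive, finite, continuous and nondecreasing, and $\Psi(r)\sim c_s^2r$ as $r\downarrow0$. Moreover,

$$\mathbb EG(N,m)\le m+N/r+m\Psi(r).\tag{7}$$

A short wait $w$ causes abandonment with probability close to $\alpha\beta w$. Self-consistency therefore suggests $\lambda_n\approx\Lambda(\alpha\beta n)$, where $\Lambda'=-\Lambda\Psi(\Lambda)$. Precisely, put $\lambda_*\triangleq\min\{\lambda,1\}$ and define $\Lambda$ by

$$\int_{\Lambda(x)}^{\lambda_*}\frac{dr}{r\Psi(r)}=x,\qquad x\ge0.\tag{8}$$

Then $\Lambda$ is positive and continuous, and $\Lambda(x)\sim1/(c_s^2x)$ as $x\to\infty$.

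**Remark 2 (Closed form for exponential service).** Here $g(x)=2\sqrt x$ [14], so (6) is the ordinary RQ formula with robustness parameter $\sqrt2$, and $\Psi(r)=r/(1-r)$. Equation (8) becomes $1/\Lambda+\log\Lambda=1/\lambda_*+\log\lambda_*+x$.

### 4.2 The Threshold

**Theorem 2 (Range of validity).** *Under Assumptions 1 and 2, let $\alpha\downarrow0$ and $n=n(\alpha)\ge1$.*

1. ***(Self-consistent regime)*** *If $\alpha^2n\to0$, then $\lambda_n/\Lambda(\alpha\beta n)\to1$.*
2. ***(Transition)*** *If $\alpha^2n$ is bounded away from $0$ and $\infty$, then so is $\lambda_n/\alpha$.*
3. ***(Universal regime)*** *If $\alpha^2n\to\infty$, then conclusions 1 and 2 of Theorem 1 hold. In particular,*
$$\lambda_n/\Lambda(\alpha\beta n)\sim\alpha\beta c_s\sqrt{n/\pi}\to\infty.$$

Part 1 covers lines of length $O(1/\alpha)$, which a positive fraction of customers complete. It also covers much longer lines, where $\lambda_n\sim1/(\alpha\beta c_s^2n)$. In that range, doubling patience doubles the throughput. Beyond the threshold, doubling patience has no first-order effect.

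## 5. Conclusion

Under Assumptions 1 and 2, a self-consistent rate calculation is asymptotically exact while the number of stations is much smaller than the squared mean patience, measured in service times. On much longer lines, the losses organize the stream into a universal Pfaffian flow, and only the service variance affects the throughput.

Three questions are not settled here. Inside the window $n\asymp\alpha^{-2}$, we determine only the order of the throughput. When the patience density vanishes at zero, Theorem 1 still applies if $\delta>0$, but we do not locate the threshold. We also do not treat $\delta=0$, where a loss beyond the first station requires at least three customers.

## Appendix A. Proofs

Positive constants $C$ and $c$ may change from line to line. Write $d_j\triangleq\lambda_{j-1}-\lambda_j$ for the abandonment rate at station $j$.

Admission to a station does not depend on the customer's own service time there. Hence, under the Palm law of $A_j$ with $j\ge1$, the service times of successive departing customers are i.i.d. Each gap of $A_j$ is at least the service time of the customer who ends it. We call this the *gap bound*.

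### A.1 Waiting and Abandonment

The first lemma bounds waiting in terms of abandonments. Let $\Omega_i^j$ be the event that customer $i$ abandons at station $j$, or that it is served there and at least one of $i$ and $\iota(i-1,j)$ abandons at station $j+1$.

**Lemma 1.** *With $\gamma=\max\{1,\mathbb ED/\delta\}$, under both $\mathbb P$ and $\mathbb P^0$,*

$$\mathbb E[a_i^jW_i^j\mid\mathcal G_{j-1}]\le\gamma\,\mathbb P(\Omega_i^j\mid\mathcal G_{j-1}).\tag{9}$$

*Under Assumption 2, one may take $\gamma=C/\alpha$. For a fixed line with $D$ unbounded and $\mathbb ED^q<\infty$, and for $0<q'<q$, uniformly in $s<n$ and $y>0$,*

$$\mathbb P(a_i^n=1,\ L_i^n-L_i^s>y\mid\mathcal G_s)\le Cy^{-q'}.\tag{10}$$

*Proof.* Let $\mathcal C^j=\{a_i^j=1,W_i^j>0\}$ and $k=\iota(i-1,j)$. On $\mathcal C^j$ we have $X_i^j=X_k^j+V_i^j$, so

$$W_i^{j+1}=\big(W_k^{j+1}+a_k^{j+1}V_k^{j+1}-V_i^j\big)^+.$$

By the quadrant property, $V_i^j,D_i^{j+1},V_k^{j+1},D_k^{j+1}$ are mutually independent and independent of $(\mathcal G_{j-1},\mathcal C^j,k,W_k^{j+1})$. On $\mathcal C^j\cap\{D_i^{j+1}\le V_k^{j+1}-V_i^j\}$, either $k$ or $i$ abandons at station $j+1$. Therefore

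$$\mathbb P(\Omega_i^j\mid\mathcal G_{j-1})\ge\delta\,\mathbb P(a_i^{j-1}=1,\ W_i^j>0\mid\mathcal G_{j-1}).$$

Since $w\bar F(w)\le\mathbb ED$, this proves (9). Under Assumption 2, use instead $w\bar F_\alpha(w)\le(C/\alpha)F_\alpha(w)$.

Now let $D$ be unbounded, and choose $w_0$ with $\mathbb P(D+V\le w_0)>0$. Given $\mathcal G_{j-1}$ and $\mathcal C^j$, customer $i$ itself abandons at station $j+1$ with probability at least

$$\delta'\triangleq\inf_{w\ge0}\mathbb P\big(D+V\le w+V'\mathbf 1\{D'>w\}\big)\ge\min\{\bar F(w_0)\delta,\ \mathbb P(D+V\le w_0)\}>0.$$

A customer abandons at most once. So for every $s$, the number $\nu$ of stations $j>s$ at which $\mathcal C^j$ occurs satisfies $\mathbb E[\nu\mid\mathcal G_s]\le1/\delta'$. Markov's inequality, applied at successive stopping times, gives $\nu$ a uniform geometric tail.

The conditional probability of ever being served after a wait above $w$ is at most $\bar F(w)$, because the first such wait must be survived. The left side of (10) is thus at most $\mathbb P(\nu>y^{1-q'/q}\mid\mathcal G_s)+\bar F(y^{q'/q})\le Cy^{-q'}$. ∎

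An abandonment at station $j+1$ contributes to $\Omega_i^j$ for at most two customers $i$. Hence

$$\lambda\,\mathbb E^0[a_0^jW_0^j]\le\gamma(d_j+2d_{j+1}).\tag{11}$$

**Lemma 2 (Thinning of a cluster).** *For $\theta\in(0,1)$ there are $K$ and $M$, depending only on $\theta$ and the service law, with the following property. Suppose (9) holds with $\gamma\ge1$. Let $m\ge M\gamma^2$, and let $J$ be an interval of length $h\sqrt m$ with $h\in\mathbb N$. Among the $N=A_s(J)$ customers leaving station $s$ during $J$, let $N'$ complete station $s+m$. Then for $p\ge1$,*

$$\mathbb E[(N')^p\mid\mathcal G_s]^{1/p}\le hK+2\theta^{1/p}N.$$

*Proof.* Fix an integer $r\ge1/\theta$ and a small $\varepsilon$ with $1/\varepsilon\in\mathbb N$. Split $J$ into cells of length $\varepsilon\sqrt m$. In each cell, form groups of $r$ consecutive customers, leaving fewer than $r$ over.

Take $i<i'$ in one group, and set $U=\sum_{j>s}a_i^{j-1}a_{i'}^jW_{i'}^j$. At most $r+2$ of the events $\{a_i^{j-1}=1\}\cap\Omega_{i'}^j$ with $j>s$ occur. Indeed, the abandonment of $i'$ accounts for at most two, and the station at which $i$ abandons accounts for one. Each of the others requires a new abandonment among the group members in $[i,i')$. By (9), $\mathbb E[U\mid\mathcal G_s]\le(r+2)\gamma$.

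If both customers complete station $s+m$, they stay in order. Then $U\ge\max_{j\le m}R_j-\varepsilon\sqrt m$, where $R_j=\sum_{s<l\le s+j}(V_i^l-V_{i'}^l)$. So the conditional probability that the group has two or more survivors is at most

$$r^2\Big[\mathbb P\Big(\max_{j\le m}R_j\le2\varepsilon\sqrt m\Big)+\frac{(r+2)\gamma}{\varepsilon\sqrt m}\Big].$$

By Donsker's theorem, this is at most $\theta$ if $\varepsilon$ is small and then $M$ is large.

Let $N''$ count the members of groups with two or more survivors. Then $N''\le N$ and $\mathbb E[N''\mid\mathcal G_s]\le\theta N$, so $\mathbb E[(N'')^p\mid\mathcal G_s]\le\theta N^p$. Finally, $N'\le hr/\varepsilon+\theta N+N''$. ∎

### A.2 Convergence to Coalescing Brownian Motions

The next proposition serves both theorems.

**Proposition 1.** *Consider a sequence of lines that satisfy Assumption 1 with a common service law, and lengths $n\to\infty$. Suppose that (9) holds with $1\le\gamma=o(\sqrt n)$, and that:*

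- **(H1)** $\lambda_{\lceil\gamma^2\rceil}=O(1/\gamma)$;
- **(H2)** $\mathbb P\big(A_{\lceil M\gamma^2\rceil}(0,\varepsilon\sqrt n]=0\big)\to0$ *for all fixed $M\ge1$ and $\varepsilon>0$.*

*Then conclusions 1 and 2 of Theorem 1 hold.*

*Proof.* Lemma 2 with $p=h=1$ and $\theta=1/4$ gives $\lambda_{2m}\le K/\sqrt m+\lambda_m/2$ for $m\ge M\gamma^2$. Together with (H1) and the monotonicity of $\lambda_j$, this yields

$$\lambda_j\le C/\sqrt j,\qquad j\ge\gamma^2.\tag{12}$$

**Step 1: Lineages are close to random walks.** By (2), the increment of a lineage with leader $k$ is $V_k^j+\eta_k^j$, where $\eta_k^j=W_k^j-(1-a_k^j)V_k^j$. For an interval $I$, let $\Pi_j(I)$ be the largest $|\eta_k^j|$ among customers that reach station $j$ during $I$, or zero if there are none.

Call a customer served at station $j$ a *blocker* if the next arrival there abandons. Blockers have rate at most $d_j$. If $k$ abandons, then $i=\iota(k,j)$ is a blocker. The sojourn interval $[X_i^{j-1},X_i^j]$ contains the arrival epoch of $k$, and its length $\tau_i=W_i^j+V_i^j$ is at least $W_k^j$.

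Hence $\min\{\Pi_j(I),|I|\}$ is bounded by two sums. The first is the sum of $a_k^jW_k^j+(1-a_k^j)V_k^j$ over arrivals during $I$. The second is the sum of $\min\{\tau_i,|I|\}$ over blockers whose sojourn interval meets $I$. Note that $\min\{\tau,|I|\}(\tau+|I|)\le2\tau|I|$. Campbell's formula, (11), and Hölder's inequality for the blockers' service times now give

$$\mathbb E\min\{\Pi_j(I),|I|\}\le C|I|\big[\gamma(d_j+d_{j+1})+\lambda_j^{1/q}d_j^{1-1/q}\big].$$

By Hölder's inequality again, $\sum_{u<j\le2u}\lambda_j^{1/q}d_j^{1-1/q}\le u^{1/q}\lambda_u$. Summing over dyadic blocks and using (12), for $s\ge\gamma^2$,

$$\sum_{j>s}\mathbb E\min\{\Pi_j(I+j-1),|I|\}\le C|I|\big(\gamma s^{-1/2}+s^{1/q-1/2}\big).\tag{13}$$

**Step 2: Finitely many lineages.** Let $s/\gamma^2\to\infty$ and $\limsup s/n<1$. Put $m=n-s$ and $b=c_s\sqrt m$. Let $i_1\le\dots\le i_r$ be $\mathcal G_s$-measurable labels such that $\big((X_{i_k}^s-s)/b\big)_k\Rightarrow(x_k)_k$. We claim that the paths

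$$\big(X_{i_k}^{s+\lfloor mt\rfloor}-s-\lfloor mt\rfloor\big)/b,\qquad0\le t\le1,$$

converge jointly to coalescing Brownian motions started from $(x_k)$, and that

$$\limsup\mathbb P\big(X_{i_k}^n\ne X_{i_{k+1}}^n\big)\le\mathbb E[x_{k+1}-x_k]/\sqrt\pi.\tag{14}$$

Let $M_k$ be the cumulative sum, from station $s+1$ on, of the centered service times of the successive leaders of $i_k$. Leaders are predictable, so each $M_k$ is a centered random walk. The bracket $\langle M_k,M_l\rangle$ is zero until the two lineages share a leader, and then grows by $c_s^2$ per station.

Take $I=[-3Rb,3Rb]$ and $0<\varepsilon<R$. By (13), $\sum_{j>s}\Pi_j(I+j-1)\le\varepsilon b$ with probability tending to one. Suppose also that $|X_{i_k}^s-s|$ and $\max_{j\le n}|M_k(j)|$ are at most $Rb$. By induction on the station, the centered lineage stays in $I$, and within $\varepsilon b$ of its starting point plus $M_k$. Since $R$ can be taken large, the scaled lineages are tight and have the same continuous limits as these scaled walks.

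Let $\sigma_{kl}$ be the scaled time at which two lineages first share a leader, truncated at one. Take a joint subsequential limit of the paths and these times, and call the limiting paths $Y_k$. The $q$th moments give uniform integrability. So the $Y_k-x_k$ are continuous martingales with $\langle Y_k\rangle_t=t$ and $\langle Y_k,Y_l\rangle_t=(t-\sigma_{kl})^+$.

For $k<l$, the difference $Y_l-Y_k$ is nonnegative and hence is absorbed at zero. Its bracket is $2\min\{t,\sigma_{kl}\}$, and it vanishes after $\sigma_{kl}$ if $\sigma_{kl}<1$. Therefore $\sigma_{kl}$ is the meeting time truncated at one. Lévy's characterization, applied between meetings, identifies the limit as coalescing Brownian motions. Two of these at distance $x$ have not met by time one with probability $\operatorname{erf}(x/2)\le x/\sqrt\pi$, which gives (14).

The same argument applies conditionally on $\mathcal G_s$-measurable events whose probabilities are bounded away from zero.

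**Step 3: The upper bound.** Fix $t_0\in(0,1)$ and $h\in\mathbb N$. Take $s=\lfloor t_0n\rfloor$ and $J=(s,s+h\sqrt m]$, and define $N,N'$ as in Lemma 2. Then $\mathbb EN'=h\sqrt m\,\lambda_n$, and $\mathbb EN$ is bounded by (12).

The count $N'$ is at most one plus the number of consecutive pairs in $J$ whose lineages differ at station $n$. Apply (14), along subsequences, conditionally on each event $\{N=r\}$ whose probability does not vanish. The scaled gaps in $J$ sum to at most $h/c_s$. So for each fixed $H$,

$$\limsup\mathbb E[N';N\le H]\le1+h/(c_s\sqrt\pi).$$

By Lemma 2, $\mathbb E[N';N>H]\le(hK/H+2\theta)\mathbb EN$. Let $H\to\infty$, $\theta\downarrow0$, $h\to\infty$ and $t_0\downarrow0$, in that order. This gives $\limsup c_s\sqrt n\,\lambda_n\le\pi^{-1/2}$.

**Step 4: The limit process.** By (H2) and a diagonal argument, choose $s$ with $s/\gamma^2\to\infty$ and $s/n\to0$, such that $\mathbb P(A_s(0,\varepsilon\sqrt n]=0)\to0$ for every $\varepsilon>0$. For rational $u$, let $i(u)$ be the last customer to leave station $s$ by time $s+ub$. Its centered and scaled position tends to $u$ in probability.

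Set $\xi_n=A_n(n+c_s\sqrt n\,\cdot)$. These point processes are tight by Step 3. Each $(X_{i(u)}^n-n)/(c_s\sqrt n)$ is an atom of $\xi_n$. By Step 2, these atoms converge jointly to the time-one positions of coalescing Brownian motions started from the rationals. Thus any subsequential limit $\xi$ can be coupled with $\xi_*$ so that $\xi\ge\xi_*$. For each bounded open interval $I$, Fatou's lemma and Step 3 give, along that subsequence,

$$|I|\pi^{-1/2}=\mathbb E\xi_*(I)\le\mathbb E\xi(I)\le|I|\liminf c_s\sqrt n\,\lambda_n\le|I|\pi^{-1/2}.$$

Hence $\xi=\xi_*$ and $c_s\sqrt n\,\lambda_n\to\pi^{-1/2}$. By stationarity, the shift by $n$ can be dropped. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For a fixed line, $\gamma$ is constant and (H1) is trivial. Condition (H2) holds because each $A_s$ has points in $(0,\infty)$ almost surely. Parts 1 and 2 follow from Proposition 1.

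For part 3, fix $2<p<q'<q$ and set $\nu(s,R)=\|A_s(0,R]\|_p$. This is subadditive in $R$. It is finite for $s\ge1$ by the gap bound and Campbell's formula, since $N^p\le p\sum_{k\le N}k^{p-1}$.

Consider a customer leaving station $s$. By (10) and the Marcinkiewicz–Zygmund inequality, its conditional probability of crossing the next $m$ stations in a time outside $m\pm y\sqrt m$ is at most $Cy^{-q'}$. Put $R=h\sqrt m$. Classify the points of $A_{s+m}$ in $(m,m+R]$ by the cell $(kR,(k+1)R]$ in which they left station $s$. Use Lemma 2 for $|k|\le1$, and the conditional Minkowski inequality for the other cells. For large $m$,

$$\nu(s+m,R)\le3hK+\Big[6\theta^{1/p}+C\sum_{k\ge1}(kh)^{-q'/p}\Big]\nu(s,R).$$

Fix $\theta$ and $h$ so that the bracket is at most $1/4$. Then $u_k=\nu(4^k,h\sqrt3\,2^k)$ satisfies $u_{k+1}\le6hK+u_k/2$ for large $k$, so it is bounded. For $4^{k+1}\le n<4^{k+2}$, one more application with $s=4^k$ gives $\sup_n\nu(n,\sqrt n)<\infty$. The squared counts in part 2 are therefore uniformly integrable, and their variances converge.

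By (5), the limiting IDC is

$$I_*(t)=1+2\sqrt\pi\int_0^t(1-x/t)\big(\phi\phi''-\phi'^2\big)(x)\,dx.$$

It is strictly decreasing because $\phi$ is strictly log-concave. The stated formula follows from $\phi\phi''-\phi'^2=\frac12(\phi^2)''-\frac2\pi e^{-x^2/2}$. ∎

*Proof of Corollary 1.* A served customer contributes area $WV+V^2/2$ under the workload path. Thus

$$\mathbb EZ_n=\lambda\,\mathbb E^0[a_0^nW_0^n]+\lambda_n(1+c_s^2)/2.$$

Theorem 1 gives $p_n\to0$, so the first term is $o(\lambda_n)$ by (11). The second claim follows from $\prod_{n<j\le2n}(1-p_j)\to2^{-1/2}$. For the third, $Z_j$ is at least the residual service time. So $\mathbb EF(Z_j)\ge\lambda_j\mathbb E\int_0^VF(u)\,du$, and the last expectation is positive because $\delta>0$. ∎

### A.4 The Upper Bound in the Self-Consistent Regime

From now on, Assumptions 1 and 2 hold and $\alpha\downarrow0$. We rescale $F$ and $\alpha$ so that $\beta=1$, and write $H=-\log\bar F$. Then $H(x)=x+O(x^2)$ near zero, and $H(x)\ge x-Cx^2$ for all $x\ge0$.

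**Lemma 3.** *If $\alpha^2n\to0$, then $\limsup\lambda_n/\Lambda(\alpha n)\le1$.*

*Proof.* Fix a small $\varepsilon>0$, and choose $r_0<1$ with $\log(1/r_0)\le\varepsilon\Psi(r_0)$. For every $r\in(0,r_0]$ there are positive integers $N\le C$ and $m$, with $c\le mr^2\le C$, such that

$$\mathbb EG(N,m)-m-N/r>(1-\varepsilon)m\Psi(r).\tag{15}$$

For small $r$, fix a large $N$, take $m=\lceil N/(c_sr)^2\rceil$, and use (G3) together with $\Psi(r)\sim c_s^2r$. For any other $r$, take a maximizer $u$ in (6), a large $m$, and $N=\lceil rum\rceil$. The same pair works near $r$, so compactness gives uniform constants.

We may assume $\lambda_n\ge\Lambda(\alpha n)$. Then $\lambda_s\ge c/(1+\alpha n)$ for all $s\le n$, so $\alpha/\lambda_s\to0$ uniformly. Fix such an $s$ and take $(N,m)$ for $r=\min\{\lambda_s,r_0\}$. Put $p=1-\lambda_{s+m}/\lambda_s$ and $\bar p=\alpha m\Psi(r)$. Note that $\bar p\asymp\alpha/r\to0$.

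Under the Palm law of $A_s$, consider $N$ consecutive customers. Each abandons in the next $m$ stations with probability $p$. The distance $\Delta$ from the first to the last has mean $(N-1)/\lambda_s$. Let $G$ be their last-passage time through these stations, let $S$ be the total service time of the last customer there, and set $Q=(G-S-\Delta)^+$. By (15), $\alpha\mathbb EQ\ge(1-\varepsilon)\bar p$. Also, $\alpha\|Q\|_2\le C\alpha\sqrt m\le C\bar p$.

The first $N-1$ customers all survive except with probability at most $Np$. When they do, the waits that the last customer would need to survive total at least $Q$. Reduce these waits until they total exactly $Q$, and apply (4) with $H(x)\ge x-Cx^2$. The last customer then abandons with conditional probability at least $\alpha Q-C\alpha^2Q^2$. By the Cauchy–Schwarz inequality,

$$p\ge\bar p\,\big(1-\varepsilon-C\sqrt p-C\bar p\big).$$

Hence $p\ge(1-2\varepsilon)\bar p$ for small $\alpha$.

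Let $\Phi(v)=\int_v^{\lambda_*}du/\big(u\Psi(\min\{u,r_0\})\big)$. This exceeds the corresponding integral in (8) by at most $\varepsilon$. Its integrand is decreasing, so

$$\Phi(\lambda_{s+m})-\Phi(\lambda_s)\ge p/\Psi(r)\ge(1-2\varepsilon)\alpha m.$$

The gap bound gives $\lambda_1\le\lambda_*$. Iterate from $s=1$ until the next step would pass $n$. Every step has $\alpha m\le C\alpha(1+\alpha n)^2=o(1+\alpha n)$. Therefore $\lambda_n\le\Lambda(x)$ for small $\alpha$, where $x=\big(\alpha n-3\varepsilon(1+\alpha n)\big)^+$. Since $(1+x)\Lambda(x)$ is positive and continuous on $[0,\infty]$, letting $\varepsilon\downarrow0$ completes the proof. ∎

### A.5 The First Station and Individual Waits

The first station may be overloaded, so we treat it as the source of a new line. In the rest of the appendix, $\mathbb P$ denotes the Palm law of $A_1$ unless stated otherwise. We relabel the points of $A_1$ as $T_i$ and renumber stations $2,3,\dots$ as $1,2,\dots$. This is again a stationary version of (1). The symbols $\lambda_n$ and $A_n$ keep their original meaning, so $\mathbb P(a_i^n=1)=\lambda_{n+1}/\lambda_1$.

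**Lemma 4.** *As $\alpha\downarrow0$:*

1. *$\lambda_1\to\lambda_*$, and the gap $T_0-T_{-1}$ is uniformly integrable.*
2. *For every $r>\lambda_*$, $\sup_{i\le0}\{|i|/r-(T_0-T_i)\}=O_P(1)$.*
3. *For all $j\ge1$ and $t\ge0$, $\mathbb P(a_0^{j-1}=1,\ W_0^j>\alpha^{-1/2}+t)\le C\alpha^{-1}e^{-c\sqrt\alpha\,t}$.*

*Proof.* At any station, number the arrivals consecutively under their Palm law. Let $U_k$ be the gap before arrival $k$. Going back to the last arrival whose wait is at most $w\ge0$ gives

$$W_0\le w+\sup_{K\ge1}\Big[V_{-K}+\sum_{-K<k<0}V_k\mathbf 1\{D_k>w\}-\sum_{-K<k\le0}U_k\Big]^+,\tag{16}$$

provided the bracket tends to $-\infty$. Such an arrival exists, since otherwise the stationary sequence $W_{-K}$ would tend to infinity.

*Part 1.* At the original first station, take $w=x/\alpha$ with $\lambda\bar F(x)<1$. The supremum in (16) is finite, and its law does not depend on $\alpha$. Hence $\liminf\lambda_1\ge\lambda\bar F(x)$, which can be made arbitrarily close to $\lambda_*$. A departure gap is at most the service time of the customer ending it plus that customer's external interarrival time. This gives uniform integrability, because the Palm law of $A_1$ has density at most $\lambda/\lambda_1$ with respect to $\mathbb P^0$.

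*Part 2.* If $\lambda\ge1$, use the gap bound. If $\lambda<1$, then (16) with $w=0$ bounds departures by those of the queue without abandonment. There, the original customer $-k$ leaves at time $-k/\lambda+o(k)$ almost surely, whatever $\alpha$ is. If that customer is served, its new label is at least $-k$.

*Part 3.* At a later station, the gap bound lets us replace the $U_k$ in (16) by independent service times. With $w=\alpha^{-1/2}$, the increments $\zeta=V\mathbf 1\{D>w\}-V'$ have mean $-F(\sqrt\alpha)$. So $\mathbb Ee^{c\sqrt\alpha\zeta}\le1-c'\alpha$ for small $c,c'>0$. Apply Chernoff's bound and sum over $K$. ∎

We record three further facts.

**Busy periods are finite.** If all past arrivals at a station had waited, then by stationarity all future arrivals would wait too. But $F_\alpha>0$ on $(0,\infty)$. So given the past, with positive probability every arrival abandons until the server empties.

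**Lineages cannot fall far.** For small $\alpha$, we have $F_\alpha(w)\le w$ for all $w\ge0$. By (2),

$$X_0^j-X_0^{j-1}-1=\big[W_k^j-F_\alpha(W_k^j)\big]+\big[a_k^jV_k^j-\bar F_\alpha(W_k^j)\big],\qquad k=\iota(0,j-1).$$

The first term is nonnegative. The second is a martingale difference with variance at most $\mathbb EV^2$. Define $Y_n\triangleq\alpha\max_{0\le j\le n}(X_0^j-T_0-j)$. Doob's inequality and (3) give

$$Y_n=\alpha(X_0^n-T_0-n)+O_P(\alpha\sqrt n),\qquad\alpha L_1^n=Y_n+O_P(\alpha\sqrt n).\tag{17}$$

**Each customer has an exponential budget.** Put $\mathcal H_i^j=\sum_{l\le j}H\big(\alpha(L_i^l-L_i^{l-1})\big)$. If customer $i$ abandons at station $j$, draw $B_i$ from the unit exponential law conditioned on $(\mathcal H_i^{j-1},\mathcal H_i^j]$. If it never abandons, condition on $(\mathcal H_i^\infty,\infty)$. By (4) and the quadrant property, the $B_i$ are i.i.d. unit exponentials, independent of the service times. Each $B_i$ is also independent of $(L_i^j)_j$, and

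$$a_i^j=1\iff B_i>\mathcal H_i^j.\tag{18}$$

### A.6 A Bound on the Total Delay

The next lemma is the main step toward the lower bound on throughput. Only customers with large budgets can survive large delays. A chain of heavily delayed customers therefore lies in an independently thinned array.

**Lemma 5.** *Let $y=\log\big(\lambda_*/\Lambda(\alpha n)\big)$. If $\alpha^2n=O(1)$, then $(Y_n-y)^+=O_P(1)$. If $\alpha^2n\to0$, then $(Y_n-y)^+=o_P(1)$.*

*Proof.* Fix $\kappa\in(0,1)$ and $t>0$. Choose $\varepsilon\in(0,\kappa)$ with $e^{-\kappa}/\lambda_*+5\varepsilon<1/\lambda_*$. Constants below may depend on $\kappa$, $\varepsilon$ and $\sup\alpha^2n$, but not on $t$.

**Blocks of stations.** Let $\bar l=\lceil y/\kappa\rceil$ and $n_0=0$. For $1\le l\le\bar l$, set

$$r_l=\lambda_*e^{-l\kappa},\quad\theta_l=(l+1)\kappa,\quad m_l=\Big\lceil\frac\kappa{\alpha\Psi(r_l)}\Big\rceil,\quad n_l=n_{l-1}+m_l,\quad\chi_l=\frac\alpha{r_l}.$$

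Block $l$ consists of the stations in $(n_{l-1},n_l]$. Put $\bar n=n_{\bar l}$. Since $\Psi$ is nondecreasing, (8) gives $\bar n\ge n$. Since $\Psi(r_l)\asymp r_l$,

$$\alpha^2n_l\le C\chi_l,\qquad\chi_l\le Ce^{-\kappa(\bar l-l)}(\alpha+\alpha^2n),\qquad\bar l=O(\log(1/\alpha)).\tag{19}$$

Call customer $i$ *kept* in block $l$ if $B_i>\theta_l$. This has probability $e^{-\kappa}r_l/\lambda_*$. Let $\Gamma_l(u,v)$ be the last-passage time across block $l$ of the kept customers in $[u,v]$, or zero if there are none. Put $M_i^l=\max_{j\le n_l}|S_i^j|$ and $\varepsilon_l=\varepsilon/\big(2(\bar l-l+1)^2\big)$, so that $\sum_l\varepsilon_l\le\varepsilon$.

**Three estimates.** Outside an event of probability at most $C\alpha^2n(t^{-1}+t^{-4})+o(1)$, the following hold for all $i\le0$, $u\le v\le0$, $j\le\bar n$ and $l\le\bar l$:

$$a_i^j=1\ \Longrightarrow\ \alpha L_i^j\le B_i+\varepsilon(1+\alpha|i|),\tag{20}$$

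$$\min\{B_i,\theta_l\}+\alpha M_i^l\le\theta_l+t+\varepsilon\alpha|i|,\tag{21}$$

$$\Gamma_l(u,v)\le m_l+m_l\Psi(r_l)+e^{-\kappa}(v-u)/\lambda_*+\varepsilon_l(t/\alpha+|u|).\tag{22}$$

*Proof of (20).* A wait $w\le\alpha^{-2/3}$ satisfies $\alpha w\le(1+C\alpha^{1/3})H(\alpha w)$. By (18), whenever $a_i^j=1$,

$$\alpha L_i^j-B_i\le C\alpha^{1/3}B_i+\alpha\sum_{k\le\bar n}a_i^{k-1}W_i^k\mathbf 1\{W_i^k>\alpha^{-2/3}\}.$$

By Lemma 4(3), the right side has fourth moment $O(\alpha^{4/3})$. Markov's inequality and a sum over $i$ bound the failure probability by $O(\alpha^{1/3})$.

*Proof of (21).* Failure for $(i,l)$ requires both $\alpha M_i^l>t$ and $B_i>\theta_l+\varepsilon\alpha|i|-\alpha M_i^l$. Its probability is at most

$$e^{-\theta_l-\varepsilon\alpha|i|}\,t^{-4}\,\mathbb E\big[(\alpha M_i^l)^4e^{\alpha M_i^l}\big]\le Cr_le^{-\varepsilon\alpha|i|}t^{-4}\chi_l^2.$$

Here we used the exponential moment of $V$, the Cauchy–Schwarz and Doob inequalities, and (19). The sum over $i$ is at most $C\chi_lt^{-4}$. Now sum over $l$ using (19).

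*Proof of (22).* Fix $l$ and an integer $d\ge0$, and put $h=2^dt/\alpha$. Consider the $u$ with $h\le t/\alpha+|u|<2h$. Cover $[-2h,0]$ by a grid of mesh $\lambda_*\varepsilon_lh/8$, which exceeds one for small $\alpha$. There are at most $C\varepsilon_l^{-2}$ intervals with endpoints on the grid. Each $[u,v]$ lies in one of them that contains $k\le v-u+3\lambda_*\varepsilon_lh/8$ labels.

The number $N$ of kept customers in this grid interval is binomial, with $\mathbb EN/r_l=e^{-\kappa}k/\lambda_*$ and $\operatorname{Var}(N/r_l)\le Ch/r_l$. Given $N$, their passage time has the law of $G(N,m_l)$, whose mean is bounded by (7). Resampling one weight can lower $G$ only if that weight lies on a fixed maximizing path, and then by at most its value. So the Efron–Stein inequality and (G2), applied to the squared weights, give $\operatorname{Var}G(N,m_l)\le C(N+m_l)$.

By Chebyshev's inequality, the passage time exceeds $m_l+m_l\Psi(r_l)+e^{-\kappa}k/\lambda_*+\varepsilon_lh/2$ with probability at most

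$$\frac{C(m_l+h/r_l)}{\varepsilon_l^2h^2}\le C\varepsilon_l^{-2}\chi_l2^{-d}(t^{-1}+t^{-2}).$$

Otherwise (22) holds, because adding customers can only increase the passage time. Sum over the grid intervals, over $d$ and over $l$. By (19), $\sum_l\varepsilon_l^{-4}\chi_l\le C(\alpha+\alpha^2n)$, which gives the stated bound.

**Tracing the delay backward.** Assume (20)–(22), and start at the site $(\iota(0,\bar n),\bar n)$. From a site $(i,j)$, move to $(i,j-1)$ if $W_i^j=0$, and to $(\iota(i-1,j),j)$ otherwise. Every visited site has $a_i^j=1$, and each move lowers $X$ by exactly $V_i^j$. Stop at the first site $(i_*,j_*)$ at which $j_*=0$ or the customer is not kept in the block containing $j_*$. The path is finite because busy periods are finite.

Suppose first that $j_*$ lies in block $l_*$. Then $B_{i_*}\le\theta_{l_*}$, so (20) and (21) give

$$\alpha(X_{i_*}^{j_*}-T_{i_*}-j_*)=\alpha L_{i_*}^{j_*}+\alpha S_{i_*}^{j_*}\le\theta_{l_*}+t+\varepsilon+2\varepsilon\alpha|i_*|.$$

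All other sites of the path belong to kept customers. Those in block $l$ have labels in a smallest interval $[u_l,v_l]\subset[i_*,0]$, and $\sum_l(v_l-u_l)\le|i_*|$. For $l>l_*$, their service times total at most $\Gamma_l(u_l,v_l)$.

Block $l_*$ may be crossed only in part. If the path has no other site, then $j_*=\bar n$ and nothing needs to be added. Otherwise the site visited just before stopping is $(i',j_*)$ for a kept customer $i'$. It cannot be $(i_*,j_*+1)$, because $\theta_l$ is increasing and the path would have stopped there. Extend the path to the start of the block along the service times of $i'$. This shows that the actual service times in the block, minus $n_{l_*}-j_*$, total at most

$$\Gamma_{l_*}(u_{l_*},v_{l_*})-m_{l_*}+1+2M_{i'}^{l_*}.$$

Since $i'$ is kept, (21) gives $\alpha M_{i'}^{l_*}\le t+\varepsilon\alpha|i_*|$.

Add these bounds and apply (22). We have $\alpha m_l\Psi(r_l)\le\kappa+C\alpha r_l$, and

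$$\theta_{l_*}+(\bar l-l_*+1)\kappa=(\bar l+2)\kappa\le y+3\kappa.$$

The result is

$$\alpha(X_0^{\bar n}-T_0-\bar n)\le y+4\kappa+4t+C\alpha+\alpha\Big[\Big(\frac{e^{-\kappa}}{\lambda_*}+5\varepsilon\Big)|i_*|-(T_0-T_{i_*})\Big].$$

If $j_*=0$, every block is crossed in full, and the same inequality follows from (22) alone.

By Lemma 4(2) and the choice of $\varepsilon$, the last term is at most $o_P(1)$. Also $Y_n\le Y_{\bar n}$, and (17) replaces the left side by $Y_{\bar n}$ with error $O_P(\sqrt{\alpha+\alpha^2n})$. Taking $t$ large proves the first claim. When $\alpha^2n\to0$, taking $t$ and $\kappa$ small proves the second. ∎

### A.7 Proof of Theorem 2

Suppose first that $\alpha^2n=O(1)$. By Lemma 4(3), the probability that customer $1$ meets a wait above $\alpha^{-2/3}$ at one of the first $n$ stations is $o(\alpha)$. Off that event, (18) shows that it survives whenever $B_1>(1+C\alpha^{1/3})\alpha L_1^n$. Since $B_1$ is independent of $L_1^n$,

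$$\lambda_{n+1}/\lambda_1\ge\mathbb E\exp\big\{-(1+C\alpha^{1/3})\alpha L_1^n\big\}-o(\alpha).\tag{23}$$

In this range $e^{-y}\ge c\alpha$, so $\alpha^{1/3}y\to0$.

**Self-consistent regime.** Lemma 5 and (17) give $\alpha L_1^n\le y+o_P(1)$. By (23) and Lemma 4(1),

$$\lambda_n\ge\lambda_{n+1}\ge(1-o(1))\lambda_*e^{-y}=(1-o(1))\Lambda(\alpha n).$$

Lemma 3 gives the matching upper bound.

**Transition.** Now $y=\log(1/\alpha)+O(1)$ and $\alpha L_1^n\le y+O_P(1)$, so (23) gives $\lambda_n\ge c\alpha$. Suppose that $\lambda_n/\alpha\to\infty$ along a subsequence. Choose $n'\le n$ with $\alpha^2n'\to0$ so slowly that $\Lambda(\alpha n')=o(\lambda_n)$. Since $\lambda_{n'}\ge\lambda_n$, this contradicts Lemma 3.

**Universal regime.** We apply Proposition 1 to the original line with $\gamma=C/\alpha$. Condition (H1) is the upper bound just proved.

For (H2), fix $M$ and put $s=\lceil M\gamma^2\rceil$ and $k=s-1$. The original station $s$ is the renumbered station $k$. Lemma 5 gives $Y_k\le\log(1/\alpha)+O_P(1)$. With $k$ in place of $n$, the left side of (23) is $O(\alpha)$. Markov's inequality therefore gives $\alpha L_1^k\ge\log(1/\alpha)-O_P(1)$. By (17),

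$$X_0^k-T_0=k+\alpha^{-1}\log(1/\alpha)+O_P(1/\alpha).$$

Palm inversion weights the Palm law of $A_1$ by $\lambda_1(T_0-T_{-1})$, which is uniformly integrable by Lemma 4(1). So the same estimate holds under the time-stationary law for the first point of $A_1$ after the origin, and that point is at distance $O_P(1)$. Consequently, $A_s$ has a point within $O_P(1/\alpha)=o_P(\sqrt n)$ of a deterministic epoch. Stationarity of $A_s$ gives (H2), and Proposition 1 completes the proof. ∎
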